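\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{propositionS}{Proposition}
\renewcommand{\thepropositionS}{S\arabic{propositionS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Gluing asymptotically independent bivariate tails\\ through their limit sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremes are often modelled one pair of variables at a time, with no guarantee that the pairs belong to one multivariate distribution. We say that bivariate laws with exponential or Laplace margins glue if, outside a bounded set, they coincide exactly with the bivariate margins of a single law having the same univariate margins. We treat densities with continuous gauge functions whose limit sets avoid the corners of the unit box, a geometric form of asymptotic independence. Some family of laws with given limit sets glues if and only if these sets are the projections of one set. Our main result is that every such family glues if and only if a strict form of this condition holds. When the horizontal and vertical sections of the limit sets are intervals, both conditions need only be checked on triples. Under uniform versions of these hypotheses, $d$ variables glue beyond a level of order $\log d$, which is in general the best possible order, and a stationary family on a lattice is realized by an ergodic random field, beyond a level logarithmic in the lag. As a consequence, exactly normal bivariate tails do not require a positive semidefinite correlation matrix: positive $3\times3$ principal minors suffice, and nonnegative ones are necessary.
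\end{abstract}

\section{Introduction}\label{sec:intro}

Joint tails are much easier to estimate for two variables than for twenty, and an analysis of many variables commonly begins with all the pairs. Its result is a list of bivariate laws, each trusted only beyond a threshold. Before the list can be used to simulate events or to assess a risk involving three variables, there has to be a distribution that has these tails. \citet{leonelli2026} meet this difficulty when extending their self-thresholding angular-radial (STAR) model beyond two dimensions. Their rule for combining pairs alters the pairs: in their application, adding a third pollutant moves the residual tail dependence coefficient of the first two from $0.55$ to $0.85$. They leave open how to combine pairs so that the bivariate fits are respected.

The compatibility of bivariate specifications has been studied in two main settings. In the first, the whole laws are prescribed \citep{kellerer1964,joe1997}. Consistent laws on the edges of a tree can always be joined, but cycles create obstructions \citep{vorobev1962}. Positive semidefiniteness is one of them, and it involves all the variables at once. In the second, only the tail dependence coefficients $\chi_{jk}$ are prescribed. The attainable matrices are characterized by \citet{embrechts2016} and \citet{fiebig2017}, with a signed extension in \citet{milek2026}, and recognizing them is NP-complete \citep{janssen2023}. These results give no information under asymptotic independence, where all the coefficients vanish.

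Asymptotically independent tails are described instead by the coefficient $\eta$ of \citet{ledford1996} and, more fully, by the limit set of the scaled sample cloud \citep{nolde2022,wadsworth2024}. \citet{janssendrees2016} construct a stationary sequence with any values of $\eta$ in $[1/2,1]$ at finitely many lags. \citet{nolde2022} show that marginal limit sets are projections of the joint one, and \citet{papastathopoulos2026} assemble limit sets along trees and block graphs. These results prescribe exponential rates of decay. We know of no general existence theorem in which the tail laws themselves are prescribed for all pairs.

This paper gives such a theorem for densities with continuous gauges whose limit sets avoid the corners of the unit box. A limit set determines a density only up to subexponential factors. Nevertheless, one geometric condition, strict compatibility, is necessary and sufficient for all laws with the given limit sets to be joined exactly, outside a bounded set (Theorem~\ref{thm:main}). If the sections of the limit sets are intervals, the condition involves only three variables at a time (Theorem~\ref{thm:triples}). If moreover the hypotheses hold uniformly, the threshold need only grow like the logarithm of the dimension, and the result extends to stationary random fields (Theorem~\ref{thm:uniform}). Section~\ref{sec:models} applies these results to normal and STAR pairs. For example, four standard normal variables cannot have all correlations equal to $-0.4$, since their sum would have negative variance. Yet there are four standard normal variables of which every pair has, outside a bounded set, exactly the normal density with correlation $-0.4$.

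\section{The marginal problem in the tail}\label{sec:problem}

The common margin $\mu$ is either standard exponential, on $I=[0,\infty)$, or standard Laplace, on $I=\R$. In both cases its density satisfies $e^{-|x|}/2\le f_0(x)\le e^{-|x|}$, and $\mu(|x|>t)=e^{-t}$. For a vector, $|x|$ is the maximum norm.

\subsection{Gauges and limit sets}

A \emph{gauge} on $I^n$ is a continuous function $g$, positively homogeneous of order one, whose minimum over all coordinates but the $j$th equals $|x_j|$, for every $j$. In particular $g(x)\ge|x|$. Its limit set is $\{g\le1\}$. A density $f$ \emph{has gauge} $g$ if
\begin{equation}\label{eq:gauge}
-\log f(x)=g(x)+o(|x|),\qquad |x|\to\infty .
\end{equation}
This is the usual density condition of the geometric approach, as in \citet[equation (3)]{papastathopoulos2026}. Every gauge is the gauge of some law with margins $\mu$ (Proposition~\ref{prop:standard}). We call a bivariate gauge \emph{asymptotically independent} if $g(x)>1$ whenever $|x_1|=|x_2|=1$, so that its limit set contains no corner of the unit box \citep[compare][]{balkema2010}. On exponential margins this says that $\eta<1$.

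\subsection{Gluing}

Let $V$ be a set of at least three sites. Each pair $\{j,k\}\subset V$ carries a gauge $g_{jk}$, a function of $(x_j,x_k)$. A \emph{family of laws with these gauges} assigns to each pair a law $P_{jk}$ with margins $\mu$ and a density $f_{jk}$ with gauge $g_{jk}$.

The family \emph{glues at level $u$} if there is a law on $I^V$ with margins $\mu$ whose $(j,k)$ margin coincides with $P_{jk}$ on
\[
\{\max(|x_j|,|x_k|)>u\}
\]
for every pair. It \emph{glues} if it does so at some finite level. The equality is one of measures, on the whole region where either variable is extreme. Only the dependence in the body is left free, as in spliced models \citep{aulbach2012,leonelli2026}.

\subsection{Compatible limit sets}

For finite $V$, the gauges are \emph{compatible} if, for every pair, each point $(x_j,x_k)$ extends to an $x\in I^V$ such that $g_{lm}(x)\le g_{jk}(x)$ for all pairs $\{l,m\}$. Equivalently, the bivariate limit sets are the projections of $\{g^*\le1\}$, where
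\[
g^*(x)=\max_{\{j,k\}}g_{jk}(x_j,x_k).
\]
Any other set with these projections is contained in $\{g^*\le1\}$. The gauges are \emph{strictly compatible} if the following two conditions hold.
\begin{itemize}
\item[(C1)] Each point with $g_{jk}(x_j,x_k)>\max(|x_j|,|x_k|)$ extends to an $x\in I^V$ such that $g_{lm}(x)<g_{jk}(x)$ for all pairs $\{l,m\}\ne\{j,k\}$.
\item[(C2)] For distinct $j,k,l$, if $g_{jk}(x_j,x_k)=g_{jl}(x_j,x_l)=|x_j|>0$, then $g_{kl}(x_k,x_l)<|x_j|$.
\end{itemize}
Condition (C1) says that an extreme of one pair can occur while all other pairs are less extreme. This cannot be asked where the limit set touches the unit box, since a large $x_j$ makes every pair containing $j$ extreme. Condition (C2) deals with these contact points: the values that typically accompany a large $x_j$ must together be less extreme than $x_j$ itself. Strict compatibility implies compatibility. Indeed, a point with $g_{jk}=|x_j|$ is extended by choosing each $x_l$ so that $g_{jl}=|x_j|$.

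\section{Gluing properties}\label{sec:results}

\subsection{The geometric criterion}

The first result determines how much of the problem is decided by the limit sets.

\begin{theorem}\label{thm:main}
Let $V$ be finite, with at least three sites, and let the gauges $g_{jk}$ be asymptotically independent.
\begin{itemize}
\item[(a)] Some family of laws with these gauges glues if and only if the gauges are compatible.
\item[(b)] Every family of laws with these gauges glues if and only if the gauges are strictly compatible. In that case the glued law can be chosen to have a density with gauge $g^*$.
\end{itemize}
\end{theorem}

All proofs are in the supplementary material. Part (a) is close to the projection formula of \citet[Proposition 2.4]{nolde2022}, and the substance of the theorem is part (b). It requires no relation between the subexponential factors of different pairs, and no smoothness of the densities. For gauges that are compatible but not strictly so, the theorem shows that both outcomes occur. Its last statement shows that a single law with the prescribed tails attains the largest limit set that they allow.

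The construction uses two kinds of extreme event. In the first, one pair is extreme, and the other coordinates are placed as (C1) permits. In the second, one variable is extreme and the others are drawn, independently given its value, near the contact points. Conditioning on the largest variable in this way follows \citet{heffernan2004}. Every event also deposits mass in the tails of pairs for which it was not intended. Strictness makes that mass exponentially small relative to the target densities, so a contraction compensates for it. A nonnegative defect may remain. We show that a defect at one level forces a defect at a proportionally higher level, which exponential margins cannot support.

\subsection{Reduction to triples}

A bivariate limit set has \emph{interval sections} if it meets every horizontal and every vertical line in an interval, possibly empty. Convex sets have this property, and so do their images under increasing homeomorphisms of the coordinates.

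\begin{theorem}\label{thm:triples}
Let $V$ be finite and let all the limit sets have interval sections. The gauges are compatible, or strictly compatible, if and only if the same holds on every set of three sites.
\end{theorem}

The argument is Helly's theorem for intervals, used as it is for row-convex constraint networks by \citet{vanbeek1995}; see also \citet{baker1975}. Theorem~\ref{thm:main} turns this statement about sets into one about probability laws: for $d$ variables, $\binom d3$ checks in three dimensions guarantee an exact gluing.

\subsection{High dimensions and stationary fields}

By compactness (Section~\ref{supp:main}), strict compatibility on a finite set has a quantitative form. There are $\eps>0$ and $0<\gamma\le\min(\eps,1/4)$ with the following properties.
\begin{itemize}
\item[(Q1)] Each point with $g_{jk}\ge(1+\eps)\max(|x_j|,|x_k|)$ has an extension with $g_{lm}\le(1-2\gamma)g_{jk}$ for all other pairs.
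\item[(Q2)] For distinct $j,k,l$, if $\max(g_{jk},g_{jl})\le(1+\eps)|x_j|$, then $g_{kl}\le(1-2\gamma)|x_j|$.
\end{itemize}
We call a family of laws on a countable set $V$ \emph{uniform} if its limit sets have interval sections, its gauges are equicontinuous on the unit box, \eqref{eq:gauge} holds uniformly over the pairs, and every triple is strictly compatible with the same constants $\eps$ and $\gamma$. When only finitely many distinct laws occur, interval sections and strictly compatible triples are enough.

\begin{theorem}\label{thm:uniform}
For a uniform family there is a constant $c_0$ such that the following hold.
\begin{itemize}
\item[(a)] The restriction of the family to any $d\ge3$ sites glues at level $c_0\log d$.
\item[(b)] If $V=\Z^p$ and the family is invariant under translations, there is a stationary ergodic field $(X_j)_{j\in\Z^p}$ with margins $\mu$ such that, for all $j\ne k$, the law of $(X_j,X_k)$ coincides with $P_{jk}$ on $\{\max(|x_j|,|x_k|)>c_0\log(1+|j-k|)\}$.
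\end{itemize}
The logarithmic order cannot be improved in general. There is a translation invariant uniform family on $\Z$, with Laplace margins, for which $d$ consecutive sites glue only at levels of at least $\{3+o(1)\}\log d$.
\end{theorem}

Part (b) prescribes the whole tail law at all lags simultaneously, and it does not require the dependence to decay with the lag.

\section{Application to normal and angular-radial pairs}\label{sec:models}

\subsection{Normal pairs}

\begin{proposition}\label{prop:normal}
Let $(\varrho_{jk})_{j,k\in V}$ be symmetric, with unit diagonal and $|\varrho_{jk}|<1$ for $j\ne k$.
\begin{itemize}
\item[(a)] Let $V$ be finite. If all $3\times3$ principal minors are positive, there is a vector with standard normal margins of which every pair has, outside a bounded set, the normal density with correlation $\varrho_{jk}$. If such a vector exists, all these minors are nonnegative.
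\item[(b)] Let $V=\Z^p$, let $\varrho_{jk}$ depend only on $j-k$, and let the $3\times3$ principal minors be bounded below by a positive constant. Then there is a stationary ergodic field with standard normal margins whose pairs have these densities on $\{\max(z_j^2,z_k^2)>c_0\log(1+|j-k|)\}$, for some $c_0$.
\item[(c)] For four variables, nonnegative $3\times3$ principal minors do not suffice in (a).
\end{itemize}
\end{proposition}

For nonnegative correlations, positivity of the minors means that the angles $\arccos\varrho_{jk}$ satisfy the strict triangle inequality. A normal vector requires this metric to embed in a sphere, whereas normal tails require no embedding. By (b), every even function of the lag whose absolute values at nonzero lags have supremum below $1/2$ is the correlation function of the bivariate tails of an ergodic field, whether or not it is positive definite.

This freedom is particular to pairs. Suppose that all trivariate margins are normal outside a bounded set. Then, given that $Z_1$ is large, the variables $Z_k-\varrho_{1k}Z_1$ have covariances $\varrho_{kl}-\varrho_{1k}\varrho_{1l}$. This Schur complement, and hence the whole matrix, must then be positive semidefinite.

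\subsection{Angular-radial pairs}

The bivariate STAR model of \citet{leonelli2026} has a radius that is Gamma below a threshold curve and exponential above it. Its gauge on exponential margins is
\begin{equation}\label{eq:star}
g(x_1,x_2)=\frac{x_1+x_2}{1+\bar\chi\,\tau^{1+\nu(w)}},\qquad \tau=\frac{\min(x_1,x_2)}{\max(x_1,x_2)},\quad w=\frac{x_1}{x_1+x_2},
\end{equation}
and $\eta=(1+\bar\chi)/2$. We take the angular density, the threshold curve, the Gamma rate and $\nu$ to be continuous and positive on $[0,1]$, and the Gamma shape to exceed one. For a set $C$ of sites, let $\eta_C$ be defined by $P(X_j>t,\ j\in C)=\exp\{-t/\eta_C+o(t)\}$.

\begin{proposition}\label{prop:star}
Let $V$ be finite and the margins exponential. If each gauge satisfies $g_{jk}=\max(x_j,x_k)$ on the axes and nowhere else, every family of laws with these gauges glues. In particular, the copulas of any STAR models as above, one for each pair and each with $\bar\chi_{jk}\in[0,1)$, glue. In that case the glued law can be chosen so that
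\[
\eta_C=\min_{\{j,k\}\subset C}\frac{1+\bar\chi_{jk}}2\qquad\text{for every $C$ with at least two sites.}
\]
\end{proposition}

Within asymptotic independence, separate STAR fits therefore never contradict each other far enough in the tail. Also, the obvious bound $\eta_C\le\min\eta_{jk}$ cannot be improved even when the pairwise tails are known exactly.

If only a gauge with the right projections is wanted, the additive rule of \citet{leonelli2026} has a simple repair. With the deficits $D_{jk}=x_j+x_k-g_{jk}\ge0$, put
\[
g(x)=\sum_jx_j-\max_{\mathcal M}\sum_{\{j,k\}\in\mathcal M}D_{jk}(x_j,x_k),
\]
where $\mathcal M$ ranges over collections of disjoint pairs. A collection containing $\{j,k\}$ gives a value of at least $g_{jk}$, and any other gives at least $x_j+x_k\ge g_{jk}$. Since $g=g_{jk}$ when the other coordinates vanish, the projections are the prescribed ones. This rule also returns the gauge of independence when all deficits vanish.

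\section{Discussion}

For asymptotically independent pairs satisfying \eqref{eq:gauge}, the marginal problem in the tail is decided by the limit sets, except on a boundary where Theorem~\ref{thm:main} shows that they cannot decide it. With interval sections it is decided by triples. Global constraints such as positive semidefiniteness still act, but they act on the level at which the tail can begin, as the last statement of Theorem~\ref{thm:uniform} shows.

The results have three limitations. First, asymptotically dependent pairs are excluded, and they behave differently. If one variable has tail dependence coefficient $\chi$ with each of $d-1$ pairwise asymptotically independent variables, then $(d-1)\chi\le1$ \citep[compare][]{embrechts2016}. This constraint involves all the variables, and a constant that limit sets do not record. Second, \eqref{eq:gauge} must hold in every direction. It can fail near the axes on exponential margins, which is why normal pairs are treated on Laplace margins. Third, the constants are not optimized, so the results do not say that a given set of fits glues at the threshold used to obtain them.

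\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\LARGE Supplementary material}
\end{center}

\noindent Section~\ref{supp:prelim} constructs laws with a given gauge, Section~\ref{supp:balance} gives the construction behind the existence statements, and Section~\ref{supp:proofs} proves the results of the paper.

\section{Preliminaries}\label{supp:prelim}

By continuity and homogeneity, $g(x')=g(x)+o(|x|)$ whenever $x'=x+o(|x|)$. A law with gauge $g$ gives $\{g\ge t\}$ probability at most $e^{-t+o(t)}$. Every $o(t)$ function is eventually bounded by a nonnegative, nondecreasing $o(t)$ function.

If a density has gauge $g$, its margin on a set $J$ of coordinates has gauge $g_J$, the minimum of $g$ over the other coordinates. For the upper bound, integrate $e^{-(1-\delta)g}\le e^{-(1-2\delta)g_J}e^{-\delta|x|}$ and let $\delta\downarrow0$. For the lower bound, integrate over a unit cube at a minimizer.

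To \emph{standardize} a law is to map each coordinate increasingly to margin $\mu$.

\begin{propositionS}\label{prop:standard}
Let a density $\varphi$ have gauge $g$, and let its univariate marginal densities $\varphi_j$ have locally bounded logarithms. Then the standardized law has a density with gauge $g$. In particular, every gauge is the gauge of a law with margins $\mu$.
\end{propositionS}

\begin{proof}
We have $\log\varphi_j(t)=-|t|+o(|t|)$. The increasing map $\psi_j$ that carries $\mu$ to the $j$th margin therefore satisfies $\psi_j(t)=t+o(|t|)$. Its derivative is $f_0/(\varphi_j\circ\psi_j)$, whose logarithm is locally bounded and $o(|t|)$. So the standardized density $\varphi(\psi(x))\prod_j\psi_j'(x_j)$ has gauge $g$. For the last statement take $\varphi\propto e^{-g}$.
\end{proof}

\begin{propositionS}\label{prop:perturb}
Let $g$ be a bivariate gauge.
\begin{itemize}
\item[(i)] For $c>0$ and $\omega(t)=o(t)$, there are densities $f^+$ and $f^-$, with margins $\mu$ and gauge $g$, such that $f^+(x)\ge e^{-g(x)+\omega(|x|)}$ and $f^-(x)\le e^{-g(x)-\omega(|x|)}$ for all large $x$ in the cone $\mathcal C_c=\{x:g(x)\ge(1+c)|x|\}$.
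\item[(ii)] If $|s|=1$ and $g(s,a)=1$, there is a law with margins $\mu$ and gauge $g$ under which $X_2/|X_1|\to a$ in probability, conditionally on $sX_1>t$, as $t\to\infty$.
\end{itemize}
\end{propositionS}

\begin{proof}
Let $f$ have margins $\mu$ and gauge $g$.

(i) Put $\omega_2(t)=\sup\{|g(x)-g(x')|:|x|\le t,\ |x-x'|\le\sqrt t\}$, which is $o(t)$. Take a nonnegative, nondecreasing $\omega_1(t)=o(t)$ with $\omega_1(t/2)\ge\omega(t)+\omega_2(t)+\sqrt t$ for large $t$. Replace $f$ by $e^{-g(x)\pm\omega_1(|x|)}$ on $\mathcal C_{c/2}\cap\{|x|>t_0\}$. For large $t_0$, both the old and the new values there are at most $e^{-(1+c/4)|x|}$, and the marginal densities change by at most $f_0/2$.

Normalize and standardize. By Proposition~\ref{prop:standard} the gauge is still $g$, and now $\psi_j(t)-t$ and $\log\psi_j'$ are bounded. For large $x\in\mathcal C_c$ we have $\psi(x)\in\mathcal C_{c/2}$, so the resulting density equals $\exp\{-g(\psi(x))\pm\omega_1(|\psi(x)|)+O(1)\}$. The choice of $\omega_1$ gives the claim.

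(ii) Add $\exp(-|x_1|+|x_1|^{1/2})$ to $f$ on the strip $\{sx_1>0,\ 0\le x_2-a|x_1|\le1\}$, and normalize. The gauge is unchanged, because $g=|x_1|+o(|x|)$ on the strip. The conditional probability of the strip given $sx_1>t$ tends to one. Proposition~\ref{prop:standard} applies, and standardization moves $x$ by $o(|x|)$.
\end{proof}

\section{The balancing construction}\label{supp:balance}

We allow a countable $V$ and a separate threshold for each pair, so that one argument covers vectors and fields. For a vector, all the thresholds are equal and every set $J$ below is $V$.

\subsection{Sources and clusters}

Assume (Q2) and put $\delta=\gamma/12$. Let $u$ be such that, for all pairs,
\begin{equation}\label{eq:bounds}
e^{-(1+\delta)g_{jk}}\le f_{jk}\le e^{-(1-\delta)g_{jk}}\qquad\text{where }\max(|x_j|,|x_k|)>u .
\end{equation}
Take thresholds $u_{jk}=u_{kj}\ge u$ such that $N_j(r)=\{k\ne j:u_{jk}<r\}$ is finite and nonempty for all $r>u$. Define
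\begin{gather*}
T_{jk}=\{\max(|x_j|,|x_k|)>u_{jk}\},\qquad A_{jk}=\{|x_j|>u_{jk},\ g_{jk}\le(1+\eps)|x_j|\},\\
B_{jk}=T_{jk}\setminus(A_{jk}\cup A_{kj}).
\end{gather*}
Apply (Q2) with a third site $l$ and a value $x_l$ for which $g_{jl}=|x_j|$. Since $g_{kl}\ge|x_k|$, this gives
\begin{equation}\label{eq:cone}
|x_k|\le(1-2\gamma)|x_j|\qquad\text{on }A_{jk}.
\end{equation}
Hence $A_{jk}$, $A_{kj}$ and $B_{jk}$ partition $T_{jk}$. On $B_{jk}$ we have $g_{jk}>(1+\eps)\max(|x_j|,|x_k|)$.

There are two kinds of \emph{source}, each with a label, a level $r>u$ and some principal pairs.
\begin{itemize}
\item A \emph{pair source} with label $\{j,k\}$ is a point $(x_j,x_k)\in B_{jk}$. Its level is $r=g_{jk}(x_j,x_k)$, and its only principal pair is $\{j,k\}$.
\item A \emph{star source} with label $j$ consists of a centre $x_j$, with level $r=|x_j|>u$, and values $x_k$, $k\in N_j(r)$, such that $(x_j,x_k)\in A_{jk}$. Its principal pairs are $\{j,k\}$, $k\in N_j(r)$.
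\end{itemize}
A \emph{completion rule} assigns to each source, in a Borel way, a finite set $J\subset V$ containing its sites and a value $y_l\in I$ for each other site of $J$. At these added sites, the $x_l$ are drawn independently and uniformly from $[y_l,y_l+1]$. The outcome $(J,x)$, with $x\in I^J$, is a \emph{cluster}. We require the following of all possible outcomes.
\begin{itemize}
\item[(R1)] Every coordinate other than the centre of a star satisfies $|x_l|\le(1-\gamma)r$.
\item[(R2)] Every nonprincipal pair $\{l,m\}\subset J$ with $u_{lm}<r$ satisfies $g_{lm}(x)\le(1-\gamma)r$.
\item[(R3)] If $l\in J$ and $|x_l|>u_{lm}$, then $m\in J$.
\item[(R4)] For each site $l$ and each $t>u$, at most $e^{\delta t}$ labels have a source of level at most $t$ with $l\in J$, and $N_l(t)$ has at most $e^{\delta t}$ elements.
\end{itemize}
For a measure $Q$ on clusters, $\pi_jQ$ is the image under $x_j$ of its restriction to $\{j\in J\}$, and $\pi_{jk}Q$ is defined likewise.

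When $V$ is finite we also allow a \emph{background}. This is a measure $\beta$ on $I^V$ whose univariate margins have densities at most $f_0/4$, and whose bivariate margins have densities $b_{jk}\le f_{jk}/8$ on $T_{jk}$. When $V$ is infinite, $\beta=0$.

\begin{propositionS}\label{prop:balance}
In this setting, suppose that $u$ exceeds a constant depending only on $\gamma$. Then there is a measure $Q$, the sum of $\beta$ and a measure on completed sources, such that for all $j\ne k$
\[
\pi_{jk}Q=P_{jk}\ \text{ on }T_{jk},\qquad \pi_jQ=\mu\ \text{ on }\{|x_j|>u\},\qquad \pi_jQ\le\mu/2\ \text{ on }\{|x_j|\le u\}.
\]
If $V=\Z^p$ and the laws, thresholds and completion rule are translation invariant, so is $Q$.
\end{propositionS}

\subsection{Proof of Proposition~\ref{prop:balance}}

Statements about densities hold almost everywhere, and ``for large $u$'' refers to a bound depending only on $\gamma$.

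\emph{Weighted sources.} Let $\mathcal H$ be the set of families $h=(h_{jk})$ of measurable functions $h_{jk}:T_{jk}\to[1/2,1]$, one for each pair. It is complete for the distance $\sup_{\{j,k\}}\|h_{jk}-h'_{jk}\|_\infty$. For $h\in\mathcal H$ and $|x_j|>u_{jk}$, put
\[
M_{jk}(x_j)=\int 1_{A_{jk}}h_{jk}f_{jk}\,dx_k,\qquad q_{jk}(x_k\mid x_j)=\frac{1_{A_{jk}}h_{jk}f_{jk}}{M_{jk}(x_j)} .
\]
For $|x_j|>u$, put $M_j(x_j)=\min_{k\in N_j(|x_j|)}M_{jk}(x_j)$.

When $|x_j|>u_{jk}$ and $(x_j,x_k)\notin A_{jk}$, \eqref{eq:bounds} and $\eps\ge12\delta$ give
\[
f_{jk}\le e^{-(1-2\delta)(1+\eps)|x_j|}e^{-\delta|x_k|}\le e^{-(1+8\delta)|x_j|}e^{-\delta|x_k|}.
\]
The integral of this bound over $x_k$ is at most $f_0(x_j)/2$ for large $u$. Therefore
\begin{equation}\label{eq:q}
f_0/4\le M_{jk}\le f_0,\qquad q_{jk}(x_k\mid x_j)\le8e^{\delta|x_j|}.
\end{equation}
Give the sources the Lebesgue density
\[
\sigma^h=h_{jk}f_{jk}\quad\text{for label }\{j,k\},\qquad\quad
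\sigma^h=M_j(x_j)\prod_{k\in N_j(r)}q_{jk}(x_k\mid x_j)\quad\text{for label }j.
\]
Let $Q^h$ be the measure obtained by completing them and summing over labels.

\emph{A bound on margins.} We claim that, for $t\ge u$, all univariate and bivariate margins of the weighted measure $3e^{\delta r}1_{\{r\ge t\}}Q^h$ have densities at most
\begin{equation}\label{eq:key}
8e^{-(1-5\delta)t}.
\end{equation}
Fix a label and an integer $n>u$, and consider the part of $Q^h$ with that label and with $r\in(n-1,n]$.

A pair source has density at most $e^{-(1-\delta)(n-1)}$ and lies in $[-n,n]^2$. Given the source, the added coordinates are independent with densities at most one. Any one or two coordinates thus have density at most $4n^2e^{-(1-\delta)(n-1)}$.

For a star, the centre has density at most $e^{-(n-1)}$ on a set of length at most two. Given the centre, any one or two other coordinates have density at most $64e^{2\delta n}$, by \eqref{eq:q}. Any one or two coordinates thus have density at most $128e^{2\delta n-(n-1)}$.

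For large $u$, both bounds are at most $e^{-(1-3\delta)n}$. By (R4), at most $e^{\delta n}$ labels contribute at a given site, and the weight is at most $3e^{\delta n}$. Summing $3e^{-(1-5\delta)n}$ over $n\ge t$ gives \eqref{eq:key}.

\emph{Mass deposited on other pairs.} Let $s^h_{lm}$ be the density on $T_{lm}$ of the $(l,m)$ margin of that part of $Q^h$ for which $\{l,m\}$ is not principal. Let $\bar s^h_{lm}\ge s^h_{lm}$ be the same density computed with the weight $3e^{\delta r}$.

All coordinates of a cluster are at most $r$ in absolute value, so a cluster that contributes at $z\in T_{lm}$ has $u_{lm}<r$. By (R2) it then has $r\ge(1+\gamma)g_{lm}(z)$. Apply \eqref{eq:key} for all rational $t$, and use $(1-5\delta)(1+\gamma)\ge1+5\delta$ and \eqref{eq:bounds}. For large $u$ this gives
\begin{equation}\label{eq:spill}
\bar s^h_{lm}\le8e^{-(1+5\delta)g_{lm}}\le8e^{-4\delta u}f_{lm}\le f_{lm}/8 .
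\end{equation}

\emph{The fixed point.} Define
\[
\Phi(h)_{lm}=1-\frac{s^h_{lm}+b_{lm}}{f_{lm}} .
\]
By \eqref{eq:spill}, $\Phi$ maps $\mathcal H$ into itself. Let $h$ and $h'$ be at distance $\theta$. Passing from $h$ to $h'$ changes the logarithms of $h_{jk}$, $M_{jk}$ and $M_j$ by at most $2\theta$, and that of $q_{jk}$ by at most $4\theta$. By (R4), for both kinds of source,
\[
|\log\sigma^h-\log\sigma^{h'}|\le2\theta(1+2e^{\delta r})\le2\theta\cdot3e^{\delta r}.
\]
Since $|a-a'|\le(a+a')|\log a-\log a'|$ for positive $a$ and $a'$, we get $|\sigma^h-\sigma^{h'}|\le2\theta\cdot3e^{\delta r}(\sigma^h+\sigma^{h'})$. The completion rule does not depend on $h$, so
\[
|s^h_{lm}-s^{h'}_{lm}|\le2\theta(\bar s^h_{lm}+\bar s^{h'}_{lm})\le\theta f_{lm}/2 .
\]
Thus $\Phi$ is a contraction. Let $h$ be its fixed point, and put $Q=Q^h+\beta$. Uniqueness of the fixed point gives the invariance statement.

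\emph{The body.} A coordinate with $|x_j|\le u$ is not the centre of a star. By (R1), its cluster has level at least $t=\max\{u,(1+\gamma)|x_j|\}$. Moreover,
\[
(1-5\delta)t\ge\delta u+(1-6\delta)(1+\gamma)|x_j|\ge\delta u+|x_j| .
\]
By \eqref{eq:key}, the density of $\pi_jQ^h$ at $x_j$ is at most $8e^{-\delta u}e^{-|x_j|}$, which is at most $f_0(x_j)/4$ for large $u$. Adding the background gives $\pi_jQ\le\mu/2$ on $\{|x_j|\le u\}$.

\emph{The remaining defect.} On $T_{jk}$, let $\Delta_{jk}=P_{jk}-\pi_{jk}Q$. The fixed point equation reads $f_{jk}=h_{jk}f_{jk}+s^h_{jk}+b_{jk}$. The sources for which $\{j,k\}$ is principal contribute $h_{jk}f_{jk}$ on $B_{jk}$, $M_jq_{jk}$ on $A_{jk}$ and $M_kq_{kj}$ on $A_{kj}$. Hence $\Delta_{jk}$ vanishes on $B_{jk}$ and has density
\begin{equation}\label{eq:defect}
(1-M_j/M_{jk})\,h_{jk}f_{jk}\ge0\qquad\text{on }A_{jk},
\end{equation}
with the symmetric expression on $A_{kj}$.

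Put $\Delta_j=\mu-\pi_jQ$ on $\{|x_j|>u\}$. Since $P_{jk}$ has margins $\mu$, (R3) gives
\begin{equation}\label{eq:consistent}
\Delta_j(E)=\Delta_{jk}(x_j\in E)\qquad\text{for Borel sets }E\subset\{|x_j|>u_{jk}\}.
\end{equation}
So $0\le\Delta_j\le\mu$, and the number
\[
\Lambda=\sup_j\,\sup_{t\ge u}\,e^t\Delta_j(|x_j|>t)
\]
lies in $[0,1]$. It remains to show that $\Lambda=0$.

Fix $j$ and $t\ge u$. Partition $\{|x_j|>t\}$ into Borel sets $E_k$ such that $k\in N_j(|x_j|)$ and $M_j=M_{jk}$ on $E_k$. By \eqref{eq:defect}, $\Delta_{jk}$ has no mass on $A_{jk}\cap\{x_j\in E_k\}$. Its mass on $\{x_j\in E_k\}$ is therefore carried by $A_{kj}$. There \eqref{eq:cone} gives
\[
|x_k|\ge(1+\gamma)|x_j|>t_k,\qquad t_k=(1+\gamma)\max(t,u_{jk}).
\]
Using \eqref{eq:consistent} for both sites,
\[
\Delta_j(E_k)\le\Delta_{jk}(|x_k|>t_k)=\Delta_k(|x_k|>t_k)\le\Lambda e^{-t_k}\le\Lambda e^{-t}e^{-\gamma u_{jk}} .
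\]
By (R4), $\sum_ke^{-\gamma u_{jk}}\le\sum_{n>u}e^{\delta n-\gamma(n-1)}\le1/2$ for large $u$. Summing over $k$ gives $\Lambda\le\Lambda/2$. Hence every $\Delta_j$ vanishes. As $\Delta_{jk}$ is nonnegative, it vanishes too, by \eqref{eq:consistent}. \qed

\section{Proofs}\label{supp:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{supp:main}

Let $d$ be the number of sites.

\emph{Quantitative strictness.} Assume (C1) and (C2). The compact sets
\[
\{|x_j|=1,\ \max(g_{jk},g_{jl})\le1+\eps\}
\]
decrease, as $\eps\downarrow0$, to a compact set on which $g_{kl}<1$. This gives (Q2) for small $\eps$ and $\gamma$. On the compact set $\{g_{jk}=1,\ \max(|x_j|,|x_k|)\le1/(1+\eps)\}$, the values that (C1) supplies at one point also serve in a neighbourhood of it. A finite cover and homogeneity give (Q1), after decreasing $\gamma$, with a Borel choice of extension. Finally, choose $\kappa\in(0,1]$ such that, for all pairs and all $r>0$,
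\begin{equation}\label{eq:modulus}
|g_{lm}(z)-g_{lm}(z')|\le\gamma r\qquad\text{if }|z|\le r,\ |z'|\le r\text{ and }|z-z'|\le\kappa r .
\end{equation}

\emph{Sufficiency in (b).} Take $u$ large enough for \eqref{eq:bounds} and Proposition~\ref{prop:balance}, and such that
\begin{equation}\label{eq:u}
u\ge\max\{1/\gamma,\ 2/\kappa,\ (2/\delta)\log d\}.
\end{equation}
Put $u_{jk}=u$ and $J=V$. A star already occupies all sites, and it satisfies (R1) and (R2) by (Q2). Complete a pair source with the values $y_l$ given by (Q1). Every site lies in a nonprincipal pair, so all coordinates of this extension are at most $(1-2\gamma)r$ in absolute value. Moving the added coordinates by at most one then gives (R1) and (R2), by \eqref{eq:modulus} and \eqref{eq:u}. Condition (R3) is trivial, and (R4) holds because there are at most $d^2\le e^{\delta u}$ labels.

For the background, let $\omega_0(t)$ be the supremum of $|\log f_{jk}(z)+g_{jk}(z)|$ over all pairs and all $u<|z|\le t$, with $\omega_0(t)=0$ for $t\le u$. It is finite, nondecreasing and $o(t)$. Let $\beta$ have density
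\[
b(x)=\frac18\,e^{-g^*(x)-\omega_0(|x|)}\prod_l\frac1{2(1+|x_l|)^2}.
\]
Each factor in the product is at most one and has integral at most one. So $b_{jk}\le f_{jk}/8$ on $T_{jk}$, and the univariate margins have densities at most $e^{-|x_j|}/8\le f_0(x_j)/4$.

Let $Q$ be given by Proposition~\ref{prop:balance}. The measures $\mu-\pi_jQ$ are nonnegative, are carried by $\{|x_j|\le u\}$ and have a common mass $a>0$. Hence
\[
P=Q+a^{1-d}\bigotimes_{j\in V}(\mu-\pi_jQ)
\]
is a probability law with margins $\mu$. The second term is carried by $\{|x|\le u\}$, so $P$ glues the family at level $u$.

\emph{The gauge of $P$.} The law $P$ has a density, which is at least $b=e^{-g^*+o(|x|)}$. For the upper bound, consider each of the finitely many labels. Clusters with label $\{j,k\}$ have density at most $f_{jk}$, and $g^*=g_{jk}$ on them by (R2). On a star with label $j$ we have $|x|=r$ and $g^*=\max_kg_{jk}$. By \eqref{eq:q} and \eqref{eq:gauge}, $M_jq_{jk}\le f_{jk}$ and $q_{jl}\le4f_{jl}/f_0(x_j)\le e^{o(r)}$. The density of the star is thus at most $f_{jk}e^{o(r)}$ for every $k$. Each label therefore contributes at most $e^{-g^*+o(|x|)}$, and $P$ has gauge $g^*$.

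\emph{Part (a).} If the gauges are compatible, $g^*$ is a gauge whose bivariate minima are the $g_{jk}$. Proposition~\ref{prop:standard} gives a law with margins $\mu$ and gauge $g^*$, and its bivariate margins form a family that glues.

For the converse, fix a pair and a point $z=(z_j,z_k)\ne0$. Let $\hat g(z)$ be the minimum, over extensions of $z$, of $\max_{\{l,m\}\ne\{j,k\}}g_{lm}$. This maximum is continuous and at least $|x|$, so the minimum is attained, and $\hat g$ is continuous, homogeneous and at least $|z|$. If $(X_j,X_k)\in tz+[0,1]^2$, some other pair has $g_{lm}\ge t\hat g(z)-o(t)$. For a family that glues, it follows that for all large $t$
\begin{equation}\label{eq:necessary}
P_{jk}(tz+[0,1]^2)\le\exp\{-t\hat g(z)+\theta(t)\},
\end{equation}
where $\theta(t)=o(t)$ depends only on $z$, the gauges and the laws of the other pairs. The left side is $\exp\{-tg_{jk}(z)+o(t)\}$. Hence $\hat g\le g_{jk}$, which is compatibility.

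\emph{Necessity of (C1).} If (C1) fails, there are a pair and a point with $\hat g(z)\ge g_{jk}(z)>|z|$. Fix laws for all other pairs. For some $c>0$ and all large $t$, the square $tz+[0,1]^2$ lies in the cone $\mathcal C_c$ of $g_{jk}$. Give $P_{jk}$ the density $f^+$ of Proposition~\ref{prop:perturb}, for a nondecreasing $\omega$. The left side of \eqref{eq:necessary} is then at least
\[
\exp\{-tg_{jk}(z)-o(t)+\omega(t|z|/2)\},
\]
where the term $o(t)$ does not depend on $\omega$. A large enough $\omega(t)=o(t)$ violates \eqref{eq:necessary}, so this family does not glue.

\emph{Necessity of (C2).} If (C2) fails, then $g_{jk}(s,a)=g_{jl}(s,a')=1$ and $g_{kl}(a,a')\ge1$ for some $|s|=1$. Asymptotic independence gives $|a|,|a'|<1$. A neighbourhood of $(a,a')$ in $I^2$ therefore lies in a cone $\mathcal C_c$ of $g_{kl}$, with $c>0$.

Choose $P_{jk}$ and $P_{jl}$ by Proposition~\ref{prop:perturb}(ii). Under any glued law, $(X_k,X_l)/|X_j|\to(a,a')$ in probability given $sX_j>t$, at a rate bounded in terms of these two laws. As $P(sX_j>t)\ge e^{-t}/2$, there is a function $\theta(t)=o(t)$, not depending on $P_{kl}$, such that gluing requires
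\[
P_{kl}\big(\mathcal C_c\cap\{g_{kl}\ge t-\theta(t)\}\big)\ge e^{-t}/4\qquad\text{for all large }t .
\]
On this set $|x|\ge c't$, for a constant $c'>0$. If $P_{kl}$ has the density $f^-$ with a nondecreasing $\omega$, the left side is at most $O(t)\exp\{-t+\theta(t)-\omega(c't)\}$. Taking $\omega(c't)\ge\theta(t)+\sqrt t$ for large $t$, and any laws for the remaining pairs, gives a family that does not glue. \qed

\subsection{Proof of Theorem~\ref{thm:triples}}\label{supp:helly}

Both properties pass to subsets, so only sufficiency needs proof. In either case all triples are compatible.

\emph{Extension by one site.} For $c\ge0$, call $(x_j,x_k)$ \emph{$c$-extendable} if for every third site $m$ there is an $x_m$ with $g_{jm}\le c$ and $g_{km}\le c$. By compatibility of triples, this holds whenever $g_{jk}(x_j,x_k)\le c$.

Suppose that $x$ is given on a finite set of at least two sites, and that all its pairs are $c$-extendable. For a new site $m$, the sets $\{x_m:g_{jm}(x_j,x_m)\le c\}$ are compact intervals that meet pairwise. They therefore have a common point, and we let $x_m$ be the least one. This choice is lower semicontinuous in $(x,c)$, hence Borel. All new pairs have gauge at most $c$, so they are $c$-extendable and the step can be repeated with the same $c$.

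\emph{Conclusion.} Starting from $(x_j,x_k)$ with $c=g_{jk}$ gives compatibility. For (C1), each of the finitely many triples containing $j$ and $k$ supplies a constant $c<g_{jk}$, and we use the largest. Condition (C2) concerns only triples. \qed

\medskip
Taking $c=(1-2\gamma)g_{jk}$ shows also that (Q1) passes from triples to any finite set, with no change in $\eps$ or $\gamma$.

\subsection{Proof of Theorem~\ref{thm:uniform}}

\emph{Part (a).} By uniformity and the last remark, the constants $\eps$, $\gamma$ and $\kappa$, and the level required in \eqref{eq:bounds}, can be chosen independently of the finite set. The construction of Section~\ref{supp:main} then depends on $d$ only through \eqref{eq:u}.

\emph{A completion rule on the lattice.} Put
\[
u_{jk}=u+(2p/\delta)\log|j-k|,
\]
with $u$ large and at least $\max(1/\gamma,2/\kappa)$. Consider a source of level $r$. Let $j$ be its centre if it is a star, and otherwise the lexicographically first of its two sites. Put $H=\exp\{\delta(r-u)/(2p)\}$, so that $u_{lm}<r$ exactly when $|l-m|<H$. All sites of the source are at distance less than $H$ from $j$. Let $L$ be the least power of two with $L\ge(2+2/\kappa)H$, and let $J=j+\{-L,\dots,L-1\}^p$.

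Put $c=(1-2\gamma)r$, and extend the source to a configuration $v$ on $J$ by Section~\ref{supp:helly}, adding sites in lexicographic order. For a pair source we start from its two values, which are $c$-extendable by (Q1). For a star we ignore the centre and start from the values on $N_j(r)$. This set has at least two sites, and its pairs have gauge at most $c$ by (Q2). In both cases, $g_{lm}(v)\le c$ for every nonprincipal pair that does not contain the centre of a star, and $|v_l|\le c$ at every site other than such a centre.

Next we taper the configuration. Let $\lambda_l$ be the function of $|l-j|$ that equals one up to $H$, equals zero from $(1+2/\kappa)H$ on, and is linear in between. At the added sites put $y_l=\lambda_lv_l$. We check the four requirements.

Condition (R1) holds because $c+1\le(1-\gamma)r$.

For (R2), a nonprincipal pair with $|l-m|<H$ does not contain the centre of a star, and $|\lambda_l-\lambda_m|\le\kappa/2$. So $(x_l,x_m)$ is within $\kappa r/2+1\le\kappa r$ of the point $\lambda_l(v_l,v_m)$, whose gauge is at most $c$. Now apply \eqref{eq:modulus}.

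For (R3), $|x_l|>u_{lm}$ implies $\lambda_l>0$ and $u_{lm}<r$. Hence $|m-j|<(2+2/\kappa)H\le L$.

For (R4), both counts are at most $(2L+1)^p(2H+1)^p$, evaluated at $r=t$. This is bounded by $e^{\delta(t-u)}$ times a constant depending on $p$ and $\kappa$, and so by $e^{\delta t}$ for large $u$.

The rule commutes with translations, so Proposition~\ref{prop:balance} gives a translation invariant $Q$.

\emph{From clusters to a field.} For $n\ge1$, let $Q_n$ be the restriction of $Q$ to clusters with $J=\{0,\dots,2^n-1\}^p$, and let $a_n$ be $2^{np}$ times its mass. By invariance, $\sum_{n\ge1}a_n$ is the mass of $\pi_0Q$, which is less than one. Let $Q_0=\mu-\pi_0Q$, with mass $a_0>0$. Then $\sum_{n\ge0}a_n=1$.

Take nested grids of cubes of sides $2^n$, $n\ge0$, each grid having a uniformly random position. Mark the cubes independently, those of side $2^n$ with probability $a_n/(a_0+\dots+a_n)$. Unit cubes are always marked, and these probabilities are summable. Almost surely, each site therefore lies in a largest marked cube, which we call its tile. Given the grids, the tile of a site has side $2^n$ with probability
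\[
\frac{a_n}{a_0+\dots+a_n}\prod_{i>n}\frac{a_0+\dots+a_{i-1}}{a_0+\dots+a_i}=a_n .
\]
So a given cube of side $2^n$ is a tile with probability $2^{-np}a_n$, which is the mass of $Q_n$. Fill the tiles independently, those of side $2^n$ with a translated draw from $Q_n$ normalized.

The resulting field $X$ is stationary, and $X_0$ has law $\pi_0Q+Q_0=\mu$. If $|X_j|>u_{jk}$, the tile of $j$ is not a single site, and it contains $k$ by (R3). On $T_{jk}$, the law of $(X_j,X_k)$ is therefore $\pi_{jk}Q=P_{jk}$. Finally, $u_{jk}\le c_0\log(1+|j-k|)$ for a suitable $c_0$.

\emph{Ergodicity.} Attach an independent filling to every marked cube, and form $X^{(n)}$ in the same way as $X$ but ignoring marks of side greater than $2^n$. This field consists of independent, identically distributed blocks on a randomly shifted grid. By the law of large numbers, spatial averages of its bounded local functions converge in $L^1$ to constants. Since $P(X_j^{(n)}\ne X_j)\le\sum_{i>n}a_i\to0$ uniformly in $j$, the same holds for $X$. Hence $X$ is ergodic.

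\emph{The lower bound.} On $\Z$, take normal copulas on Laplace margins, with correlation $1/2$ at odd lags and $0$ at nonzero even lags. The $3\times3$ minors are $1$ or $1/2$, so the family is uniform by Section~\ref{supp:normal}. Suppose that $2n$ consecutive sites glue at level $t\ge0$. Let $p_1=e^{-t}/2$, and let $p_2$ be the probability that both members of a pair at an odd lag exceed $t$. Then $p_2>p_1^2$, and $p_2=e^{-4t/3+o(t)}$ because the normal copula has $\eta=(1+\varrho)/2$. Now
\[
0\le\operatorname{var}\sum_{j=1}^{2n}(-1)^j1_{\{X_j>t\}}=2np_1(1-p_1)-2n^2(p_2-p_1^2),
\]
so $n\le p_1/(p_2-p_1^2)$. This bound is continuous in $t$ and equals $e^{t/3+o(t)}$. Hence $t\ge\{3+o(1)\}\log n$. \qed

\subsection{Proof of Proposition~\ref{prop:normal}}\label{supp:normal}

\emph{The gauge.} On Laplace margins, the normal score of $x$ is $\sqrt2\,\zeta+O(1)$, where $\zeta=\operatorname{sgn}(x)|x|^{1/2}$. Substitution in the normal copula density gives \eqref{eq:gauge} with
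\[
g_{jk}=\frac{\zeta_j^2+\zeta_k^2-2\varrho_{jk}\zeta_j\zeta_k}{1-\varrho_{jk}^2}.
\]
The error is $O(1+|x|^{1/2})$, uniformly when $|\varrho_{jk}|$ is bounded away from one. These gauges are asymptotically independent. Their limit sets are ellipses in the coordinates $\zeta$, so they have interval sections. Also, $g_{jk}=|x_j|$ exactly when $\zeta_k=\varrho_{jk}\zeta_j$.

\emph{Parts (a) and (b).} If the minor on $\{1,2,3\}$ is positive, there are linearly independent unit vectors with $\langle e_j,e_k\rangle=\varrho_{jk}$. When $\zeta_j=\langle v,e_j\rangle$ for all $j$, the gauge $g_{jk}$ is the squared length of the projection of $v$ on the span of $e_j$ and $e_k$.

For (C1), represent $(\zeta_1,\zeta_2)$ by a vector $v$ in the span of $e_1$ and $e_2$. If $g_{12}>\max(\zeta_1^2,\zeta_2^2)$, then $v$ is parallel to neither, so it lies in neither of the other two planes. Hence $g_{13}<g_{12}$ and $g_{23}<g_{12}$. The hypothesis of (C2), with $j=1$, means that $v=\zeta_1e_1\ne0$. This vector is not in the span of $e_2$ and $e_3$, so $g_{23}<\zeta_1^2$. Theorems~\ref{thm:main} and~\ref{thm:triples} now give existence in (a), after a return to normal margins.

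Conversely, gluing implies compatibility. The point $(\zeta_1,\zeta_2)=(1,\varrho_{12})$ has $g_{12}=1$, and an extension with $g_{13}\le1$ must have $\zeta_3=\varrho_{13}$. The inequality $g_{23}\le1$ then says that the minor is nonnegative.

The $3\times3$ correlation matrices with determinant at least a given positive constant form a compact set. The compactness argument of Section~\ref{supp:main}, with the matrix as an additional variable, gives common constants $\eps$ and $\gamma$. The correlations are bounded away from $\pm1$, which gives the other uniformity conditions. Theorem~\ref{thm:uniform}(b) then proves (b).

\emph{Part (c).} Take $\varrho_{12}=\varrho_{14}=\varrho_{24}=0$, $\varrho_{13}=\varrho_{23}=1/\sqrt2$ and $\varrho_{34}=1/2$. The minors are $0$, $1$, $1/4$ and $1/4$. Suppose that a glued vector $Z$ exists, and put
\[
U=Z_1-Z_2,\qquad W=Z_1+Z_2-\sqrt2Z_3 .
\]
Each of $U$, $U+W$ and $U-W$ involves only two coordinates, and has variance $2$ under the corresponding normal law. Each therefore has moment generating function $e^{t^2}+O(e^{ct})$ as $t\to\infty$, for a constant $c$. It follows that
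\[
E\{e^{tU}(e^{tW}+e^{-tW}-2)\}=O(e^{ct}).
\]
The integrand is nonnegative, so $P(W\ne0,\ U+|W|>c)=0$. However, given $Z_4\in[n,n+1]$ with $n\to\infty$, the variables $Z_1$, $Z_2$ and $Z_3-n/2$ are bounded in probability. Then $U$ is bounded and $|W|\to\infty$ in probability, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:star}}

\emph{Strict compatibility.} The gauges are asymptotically independent, since $g_{jk}(1,1)>1$. For (C1), extend by zeros. Every other gauge then equals $x_j$, $x_k$ or $0$. The hypothesis of (C2) forces $x_k=x_l=0$. So Theorem~\ref{thm:main}(b) applies.

\emph{STAR copulas.} For $\bar\chi<1$ and $\tau>0$ we have $1+\bar\chi\tau^{1+\nu}<1+\tau$. Hence \eqref{eq:star} exceeds $\max(x_1,x_2)$ off the axes, and it equals this maximum on them.

Beyond the threshold curve, the STAR density is $e^{-g(x)}/(x_1+x_2)$ times a continuous positive function of $w\in[0,1]$. It thus has gauge \eqref{eq:star}, and its marginal densities are locally bounded below. Within the curve, the density is at most a constant times $(x_1+x_2)^{\alpha-2}$, where $\alpha>1$ is the Gamma shape. So the marginal densities are also locally bounded above. By Proposition~\ref{prop:standard}, the copula on exponential margins has gauge \eqref{eq:star}.

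\emph{The coefficients.} Choose the glued law with gauge $g^*$. At the indicator vector of $C$, the value of $g^*$ is $\max_{\{j,k\}\subset C}2/(1+\bar\chi_{jk})$. Integrating over a unit cube at $t$ times this vector gives
\[
P(X_j>t,\ j\in C)\ge\exp\Big\{-t\max_{\{j,k\}\subset C}\frac2{1+\bar\chi_{jk}}+o(t)\Big\}.
\]
For the reverse inequality, note that if $\min(x_j,x_k)\ge t$, then
\[
g_{jk}\ge t\,\frac{1+1/\tau}{1+\bar\chi_{jk}}\ge\frac{2t}{1+\bar\chi_{jk}} .
\]
Each pair in $C$ therefore bounds the probability by $\exp\{-2t/(1+\bar\chi_{jk})+o(t)\}$. \qed

\end{document}
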